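\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\fh}{f_{\widehat D,\lambda_1,\lambda_2}}
\newcommand{\fbar}{\overline{f_{\widehat D,\lambda_1,\lambda_2}}}
\newcommand{\rms}[1]{\big[#1\big]_2}

\title{A Short Proof of the Learning Rates for\\ Multi-Penalty Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns regression on probability measures that are observed only through samples. For a kernel method with two penalties, one of which may depend on the data, Yu and Ho proved error bounds and learning rates in three settings: a regression function inside the reproducing kernel Hilbert space, a regression function outside it, and distributed learning. We derive all three from one proposition, whose proof takes about a page. It uses a first-order operator identity, the variance of an average of independent vectors, and the Cauchy--Schwarz inequality. No concentration inequality, moment of order above two, second-order expansion or leave-one-out argument is needed.
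\end{abstract}

\section{Introduction}

Many data sets attach a single label to a whole collection of observations. Distribution regression treats such a collection as a sample from an unknown probability measure and regards that measure as the input \cite{szabo15,szabo16,fang}. The data then arise in two stages. First, independent and identically distributed pairs $\widetilde D=\{(x_i,y_i)\}_{i=1}^n$ are drawn, where $x_i$ is a Borel probability measure on a compact metric space $\widetilde X$ and $y_i\in\mathbb R$. Then, conditionally on $\widetilde D$, points $x_{i,1},\dots,x_{i,d_i}$ are drawn independently from each $x_i$. The learner sees only $\widehat D=\{(\{x_{i,\ell}\}_{\ell=1}^{d_i},y_i)\}_{i=1}^n$.

Mean embeddings turn this into a kernel regression problem. Let $\widetilde K$ be a Mercer kernel on $\widetilde X$ with reproducing kernel Hilbert space (RKHS) $H$, and put
\[
\mu_x=\int_{\widetilde X}\widetilde K(\cdot,z)\,dx(z),\qquad
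\mu_{\hat x_i}=\frac1{d_i}\sum_{\ell=1}^{d_i}\widetilde K(\cdot,x_{i,\ell}).
\]
Let $X_\mu\subset H$ be the set of all mean embeddings, let $D=\{(\mu_{x_i},y_i)\}_{i=1}^n$, and let $\rho$ be the law of $(\mu_{x_1},y_1)$. The target is the regression function $f_\rho(\mu)=\int y\,d\rho(y|\mu)$. Given a Mercer kernel $K$ on $X_\mu$ with RKHS $(\HK,\|\cdot\|_K)$, Yu and Ho \cite{yuho} proposed the multi-penalty estimator
\begin{equation}\label{algorithm}
\fh=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\big(f(\mu_{\hat x_i})-y_i\big)^2+\lambda_1\|f\|_K^2+\lambda_2\|V_Df\|_K^2\Big\},
\end{equation}
where the bounded operator $V_D$ on $\HK$ may depend on the data. They also studied a distributed version. A fixed partition of the indices splits $D$ and $\widehat D$ into blocks $D_j$ and $\widehat D_j$, the scheme \eqref{algorithm} is run on each block, and the outputs are averaged:
\begin{equation}\label{disal}
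\fbar=\sum_{j=1}^m\frac{|D_j|}{n}f_{\widehat D_j,\lambda_1,\lambda_2}.
\end{equation}

Our contribution is a short proof of their results for \eqref{algorithm} and \eqref{disal}. We write the estimator as a deterministic function plus a centered noise term plus a remainder, and we bound both random terms with the same identity. The remainder contains the second-stage error and the whole effect of $V_D$. Neither the regularity of $f_\rho$ nor the number of machines enters this argument. Both appear only afterwards, in scalar inequalities.

\section{Notation, assumptions and main results}

The following assumptions are those of \cite{yuho} and hold throughout. Write $K_\mu=K(\mu,\cdot)$. Almost surely $|y_i|\le M$ and $\|V_D^TV_D\|\le c_V$, where $V_D^T$ is the adjoint; the same bound holds for each $V_{D_j}$. The kernels satisfy
\[
B_{\widetilde K}=\sup_{z\in\widetilde X}\widetilde K(z,z)<\infty,\qquad
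\kappa=\sup_{\mu\in X_\mu}\|K_\mu\|_K<\infty,\qquad
\|K_\mu-K_\nu\|_K\le L\|\mu-\nu\|_H^\alpha
\]
for some $L>0$ and $\alpha\in(0,1]$ and all $\mu,\nu\in X_\mu$. Let $\rho_{X_\mu}$ be the marginal of $\rho$ on $X_\mu$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_{X_\mu}}$, and let $L_Kf=\int f(\mu)K_\mu\,d\rho_{X_\mu}(\mu)$. We assume the \emph{regularity condition}
\begin{equation}\label{regularity}
f_\rho=L_K^rg_\rho,\qquad 0<r\le1,\qquad R:=\|g_\rho\|_\rho<\infty .
\end{equation}
The \emph{effective dimension} is $\N(\lambda)=\mathrm{Tr}((L_K+\lambda)^{-1}L_K)$. Only the theorems on rates use the \emph{capacity condition}
\begin{equation}\label{cap}
\N(\lambda)\le\mathcal C_0\lambda^{-\beta}\quad\text{for all }\lambda>0,\qquad\text{where }0<\beta\le1 .
\end{equation}

From now on $\lambda=\lambda_1\in(0,1]$, $\lambda_2\ge0$ and $\N=\N(\lambda)$. The first stage enters the bounds through
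\[
\tau=\frac{\kappa^2}{n\lambda},\qquad b=1+4\tau+4\sqrt{\tau\N},\qquad S=M\sqrt{\frac{\N}{n}},
\]
and the second stage through
\[
\varepsilon=\frac Ln\sum_{i=1}^n\Big(\frac{B_{\widetilde K}}{d_i}\Big)^{\alpha/2},\qquad t=\frac{2\kappa\varepsilon}{\lambda}.
\]
The theorems are numbered as in \cite{yuho}. The first two treat $r\ge1/2$, so that $f_\rho\in\HK$.

\begin{thm}\label{thm1}
If $1/2\le r\le1$ and $2c_V\lambda_2\le\lambda^{2r}$, then
\begin{align*}
E\big\|\fh-f_\rho\big\|_\rho\le{}&\frac{10+3\kappa^{2r-1}}4\,b^{r+\frac12}R\lambda^r+4b^2S\\
&+b(2+t)\Big[\frac{M\varepsilon}{\sqrt\lambda}+t\Big(2bS+b^{r-\frac12}R\lambda^r+\kappa^{2r-1}R\sqrt\lambda\Big)\Big].
\end{align*}
\end{thm}

Under the capacity condition this gives the central result of \cite{yuho}. Its exponent is the minimax exponent of one-stage regression \cite{cdv}.

\begin{thm}\label{thm2}
Let $1/2\le r\le1$ and assume \eqref{cap}. If $\lambda_1=n^{-\frac1{2r+\beta}}$, $2c_V\lambda_2\le n^{-\frac{2r}{2r+\beta}}$ and $d_i\ge n^{\frac{1+2r}{\alpha(2r+\beta)}}$ for all $i$, then
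\[
E\big\|\fh-f_\rho\big\|_\rho=\bigO\big(n^{-\frac r{2r+\beta}}\big).
\]
\end{thm}

The next two theorems treat the hard learning case, in which $f_\rho$ need not belong to $\HK$.

\begin{thm}\label{thm3}
If $0<r<1/2$ and $2c_V\lambda_2\le\lambda$, then
\[
E\big\|\fh-f_\rho\big\|_\rho\le2b^2(R\lambda^r+2S)+b(2+t)\Big[\frac{M\varepsilon}{\sqrt\lambda}+2bt\,(R\lambda^r+S)\Big].
\]
\end{thm}

\begin{thm}\label{thm4}
Let $0<r<1/2$ and assume \eqref{cap}. If $\lambda_1=n^{-\frac1{1+\beta}}$, $2c_V\lambda_2\le n^{-\frac1{1+\beta}}$ and $d_i\ge n^{\frac2{\alpha(1+\beta)}}$ for all $i$, then
\[
E\big\|\fh-f_\rho\big\|_\rho=\bigO\big(n^{-\frac r{1+\beta}}\big).
\]
\end{thm}

The last theorem says that the distributed estimator keeps the rate of Theorem~\ref{thm2}.

\begin{thm}\label{thm5}
Under the hypotheses of Theorem~\ref{thm2}, if $|D_j|=n/m$ for all $j$ and $m\le n^{\frac{2r-1}{2r+\beta}}$, then
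\[
E\big\|\fbar-f_\rho\big\|_\rho=\bigO\big(n^{-\frac r{2r+\beta}}\big).
\]
\end{thm}

All implied constants depend only on $M$, $R$, $\kappa$, $LB_{\widetilde K}^{\alpha/2}$ and $\mathcal C_0$.

Theorems~\ref{thm2}, \ref{thm4} and \ref{thm5} are the statements of \cite{yuho}, with inequalities in place of the prescribed values of $\lambda_2$ and $d_i$. The bound of Theorem~\ref{thm3} is at most its counterpart in \cite{yuho}. The bound of Theorem~\ref{thm1} is at most $\max\{1,\kappa\}\max\{1,\kappa L\}$ times its counterpart. Some correction of this kind is necessary, because the bound printed in \cite{yuho} fails for large $\kappa$. Section~\ref{constants} proves these three assertions.

\section{Related work and discussion}

The learning theory of two-stage kernel regression with one penalty was developed by Szab\'o et al.\ \cite{szabo15,szabo16} and by Fang, Guo and Zhou \cite{fang}. Guo, Lin and Shi \cite{gls} analyzed multi-penalty regularization and its distributed form with one sampling stage. Yu and Ho \cite{yuho} combined the two settings. Their proof compares \eqref{algorithm} with its first-stage version and controls the norm of
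\[
(L_K+\lambda_1+\lambda_2V_D^TV_D)(L_{K,D}+\lambda_1+\lambda_2V_D^TV_D)^{-1},
\]
where $L_{K,D}$ is the empirical integral operator. This step rests on a Neumann expansion from \cite{gls}, the second-order decomposition of Lin, Guo and Zhou \cite{lgz}, and Bernstein-type tail bounds, which are integrated to give higher moments. The Cordes inequality for fractional powers of operators is then applied repeatedly. The cases $r\ge1/2$, $r<1/2$ and $m>1$ have separate operator decompositions, and the last also imports an error bound from \cite{lgz}. The proof below uses none of these tools and has one decomposition.

The closest elementary analyses known to us concern ridge regression with one penalty and exactly observed inputs. Mourtada and Rosasco \cite{mr} avoid concentration by combining exchangeability, the Sherman--Morrison formula and operator convexity. As they point out, their bias bound saturates early: in our normalization it stops improving at $r=1/2$. It therefore does not give the rate of Theorem~\ref{thm2} for $r>1/2$. Sun and Wu \cite{sunwu} treat distributed ridge regression by a leave-one-out analysis and obtain capacity-independent rates. Neither work allows a penalty that may change arbitrarily when an observation is removed. In another direction, Bachoc et al.\ \cite{bachoc} reduce the required second-stage sample size for a Gaussian kernel $K$ by exploiting near-unbiasedness of the embeddings. We keep the H\"older assumption and the sample sizes of \cite{yuho}, and we make no claim that the rate in Theorem~\ref{thm4} is optimal.

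Several of our ingredients are known, although we prove the estimates we use. The operator form of the estimator and the comparison with a data-free regularized function are standard \cite{sz,cdv}. Identity \eqref{identity} is a form of the first resolvent identity. The first estimate of Lemma~\ref{variances} is in \cite{lgz}, where it is stated for the operator norm, and so is the separation of the label noise from the approximation residual. The second-stage perturbation bounds are of the kind used in \cite{szabo16,fang,yuho}. The reduction of variance by averaging is the basis of \cite{zdw,lgz}. What we add is the observation that the first-order identity already suffices, provided that the noise is averaged before any operator norm is taken (Remark~\ref{why}) and all other errors are collected in a single residual.

\section{Error analysis and learning rates}

Write $\phi_i=K_{\mu_{x_i}}$, $\hat\phi_i=K_{\mu_{\hat x_i}}$ and $(\psi\otimes\phi)f=\langle f,\phi\rangle_K\psi$. On $\HK$ define
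\[
T=E[\phi_1\otimes\phi_1],\qquad T_D=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i,\qquad T_{\widehat D}=\frac1n\sum_{i=1}^n\hat\phi_i\otimes\hat\phi_i .
\]
Thus $T$ is the restriction of $L_K$ to $\HK$, and the normal equation of \eqref{algorithm} is
\begin{equation}\label{normal}
(T_{\widehat D}+\lambda+\lambda_2V_D^TV_D)\,\fh=\frac1n\sum_{i=1}^ny_i\hat\phi_i .
\end{equation}
We measure errors in the norm
\[
\|f\|_\lambda=\|(T+\lambda)^{1/2}f\|_K=\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big)^{1/2}.
\]
Put $W=(T+\lambda)^{-1/2}$ and $Z=W(T-T_D)$. Then $E\|W\phi_1\|_K^2=\mathrm{Tr}(WTW)=\N$, and for every $f\in\HK$,
\begin{equation}\label{identity}
(T+\lambda)^{1/2}f=W(T_D+\lambda)f+Zf .
\end{equation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $[X]_2=(EX^2)^{1/2}$ for a real random variable $X$.

Fix a deterministic $h\in\HK$, to be chosen later as an approximation of $f_\rho$, and set
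\[
a=\|f_\rho-h\|_\rho,\qquad F=\sqrt\lambda\,\|h\|_K,\qquad
q=\Big(\tau a^2+\frac1\lambda\|L_K(f_\rho-h)-\lambda h\|_K^2\Big)^{1/2}.
\]
For the usual choice $h=f_\lambda:=(L_K+\lambda)^{-1}L_Kf_\rho$, the last norm vanishes and $q=\sqrt\tau\,a$.

\begin{lem}\label{variances}
Let $u_0=\frac1n\sum_i(f_\rho-h)(\mu_{x_i})\phi_i-\lambda h$ and $\delta=\frac1n\sum_i\|\hat\phi_i-\phi_i\|_K$. Then
\[
E\|Z\|_\HS^2\le\lambda\tau\N,\qquad E\|u_0\|_K^2\le\lambda q^2,\qquad E[\delta^2\mid\widetilde D]\le\varepsilon^2 .
\]
\end{lem}

\begin{proof}
In a Hilbert space, the average of $k$ independent copies of a random vector $X$ has variance at most $E\|X\|^2/k$. Taking $X=W\phi_1\otimes\phi_1$ gives $E\|Z\|_\HS^2\le\kappa^2\N/n=\lambda\tau\N$. Taking $X=(f_\rho-h)(\mu_{x_1})\phi_1$ shows that $u_0$ has variance at most $\kappa^2a^2/n=\lambda\tau a^2$. Its mean is $L_K(f_\rho-h)-\lambda h$, which proves the second bound. Finally, taking $X=\widetilde K(\cdot,x_{i,1})$ conditionally on $\widetilde D$ gives $E[\|\mu_{\hat x_i}-\mu_{x_i}\|_H^2\mid\widetilde D]\le B_{\widetilde K}/d_i$. By the H\"older assumption and Jensen's inequality, $E[\|\hat\phi_i-\phi_i\|_K^2\mid\widetilde D]\le L^2(B_{\widetilde K}/d_i)^\alpha$. The triangle inequality in $L^2$ gives the third bound.
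\end{proof}

The next proposition is the core of the paper. It uses neither \eqref{regularity} nor any relation between $\lambda_1$ and $\lambda_2$.

\begin{pro}\label{main}
Let $s=(1+\sqrt\tau/2)S$ and $\gamma=t+c_V\lambda_2/\lambda$. Then $\fh=h+v+w$, where $v$ depends only on $D$, $Ev=0$, and
\begin{equation}\label{vw}
\rms{\|v\|_\lambda}\le s,\qquad
E\|w\|_\lambda\le\big(1+\sqrt{\tau\N}+\gamma\big)\Big(q+\frac{M\varepsilon}{\sqrt\lambda}+\gamma(F+s)\Big).
\end{equation}
\end{pro}

\begin{proof}
\emph{The noise term.} Let
\[
\xi=\frac1n\sum_{i=1}^n\big(y_i-f_\rho(\mu_{x_i})\big)\phi_i,\qquad v=(T_D+\lambda)^{-1}\xi .
\]
Given the inputs $\boldsymbol\mu=(\mu_{x_1},\dots,\mu_{x_n})$, the variables $y_i-f_\rho(\mu_{x_i})$ are independent and centered, with variance at most $M^2$. Hence $Ev=0$, and every bounded operator $A$ determined by $\boldsymbol\mu$ satisfies
\begin{equation}\label{noise}
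E\big[\|A\xi\|_K^2\mid\boldsymbol\mu\big]\le\frac{M^2}{n^2}\sum_{i=1}^n\|A\phi_i\|_K^2=\frac{M^2}n\big\|AT_D^{1/2}\big\|_\HS^2 .
\end{equation}
By \eqref{identity},
\[
(T+\lambda)^{1/2}v=W\xi+Z(T_D+\lambda)^{-1}\xi .
\]
Apply \eqref{noise} to each of the two terms. Since $\sqrt\sigma/(\sigma+\lambda)\le1/(2\sqrt\lambda)$ for $\sigma\ge0$, we have $\|Z(T_D+\lambda)^{-1}T_D^{1/2}\|_\HS\le\|Z\|_\HS/(2\sqrt\lambda)$. Lemma~\ref{variances} now gives
\[
\rms{\|v\|_\lambda}\le\frac M{\sqrt n}\Big(\sqrt{\N}+\frac{\sqrt{\tau\N}}2\Big)=s .
\]

\emph{The remainder.} Let $w=\fh-h-v$ and
\[
P=T_{\widehat D}-T_D+\lambda_2V_D^TV_D,\qquad u=(T_D+\lambda+P)w .
\]
The operator $T_D+\lambda+P$ is the one in \eqref{normal}. It is self-adjoint and at least $\lambda$, so $\|w\|_K\le\|u\|_K/\lambda$. By \eqref{identity}, $(T+\lambda)^{1/2}w=W(u-Pw)+Zw$. Since $\|W\|\le\lambda^{-1/2}$, it follows that
\begin{equation}\label{product}
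\|w\|_\lambda\le\Big(1+\frac{\|Z\|_\HS}{\sqrt\lambda}+\frac{\|P\|}\lambda\Big)\frac{\|u\|_K}{\sqrt\lambda}.
\end{equation}
From $\|\hat\phi_i\otimes\hat\phi_i-\phi_i\otimes\phi_i\|\le2\kappa\|\hat\phi_i-\phi_i\|_K$ we get $\|P\|\le2\kappa\delta+c_V\lambda_2$. By Lemma~\ref{variances}, therefore, $E[\|P\|^2\mid\widetilde D]\le(\gamma\lambda)^2$, and the first factor in \eqref{product} has $[\,\cdot\,]_2$-norm at most $1+\sqrt{\tau\N}+\gamma$.

For the second factor, note that $\frac1n\sum_iy_i\phi_i-(T_D+\lambda)(h+v)=u_0$. Together with \eqref{normal} this gives
\[
u=u_0+\frac1n\sum_{i=1}^ny_i(\hat\phi_i-\phi_i)-P(h+v).
\]
The middle term has norm at most $M\delta$. In the last term $h+v$ is determined by $\widetilde D$, so we may condition on $\widetilde D$ first. We obtain
\[
\rms{\|u\|_K}\le\sqrt\lambda\,q+M\varepsilon+\gamma\lambda\rms{\|h+v\|_K}
\le\sqrt\lambda\,q+M\varepsilon+\gamma\sqrt\lambda\,(F+s).
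\]
The Cauchy--Schwarz inequality applied to \eqref{product} completes the proof.
\end{proof}

\begin{rmk}\label{why}
The usual estimate $\|Zv\|_K\le\|Z\|\,\|v\|_K$ leaves a product of dependent random variables, whose mean square calls for higher moments. Averaging over the labels first, as in \eqref{noise}, leaves the single random variable $\|Z\|_\HS$, because $(T_D+\lambda)^{-1}T_D^{1/2}$ has a deterministic bound. The remainder is needed only in the mean, so one use of Cauchy--Schwarz is enough there. The operator $V_D$ enters only through its norm and the positivity of $V_D^TV_D$. It may thus depend on both sampling stages in any measurable way.
\end{rmk}

The rates can be read directly from \eqref{vw}, as we do in Section~\ref{distributed}. For Theorems~\ref{thm1} and \ref{thm3} we separate the terms containing $\varepsilon$. In both theorems $\omega:=c_V\lambda_2/\lambda\le1/2$, so $1+\sqrt{\tau\N}+\gamma\le\frac32b+t$. Also $s\le2bS$. Hence
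\begin{align}
E\big\|\fh-f_\rho\big\|_\rho
&\le a+s+\Big(\frac32b+t\Big)\Big(q+\omega F+\frac s2+\frac{M\varepsilon}{\sqrt\lambda}+t(F+s)\Big)\notag\\
&\le a+\frac32b\,(q+\omega F)+4b^2S+b(2+t)\Big[\frac{M\varepsilon}{\sqrt\lambda}+t(2bS+q+F)\Big].\label{general}
\end{align}

It remains to choose $h$. Let $\sigma_k\in(0,\kappa^2]$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_k\in\HK$ orthonormal in $L^2_{\rho_{X_\mu}}$. Then the functions $\sqrt{\sigma_k}\,e_k$ are orthonormal in $\HK$, and \eqref{regularity} gives $f_\rho=\sum_k\sigma_k^rg_ke_k$ with $\sum_kg_k^2\le R^2$. We use the scalar inequality
\begin{equation}\label{scalar}
\frac{\sigma^p}{\sigma+\theta}\le\theta^{p-1}\qquad(\sigma,\theta>0,\ 0\le p\le1).
\end{equation}

\subsection{Error bounds and rates for $r\in[1/2,1]$}

\begin{lem}\label{approx}
If $1/2\le r\le1$, there is $h\in\HK$ with $a\le R\lambda^r$, $F\le\kappa^{2r-1}R\sqrt\lambda$ and $q\le b^{r-\frac12}R\lambda^r$.
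\end{lem}

\begin{proof}
Let $\theta=\lambda\max\{1,\tau\}$, so that $\lambda\le\theta\le b\lambda$, and take
\[
h=\sum_k\Big(1-\frac\lambda{\sigma_k+\theta}\Big)\sigma_k^rg_ke_k .
\]
This is $f_\lambda$ whenever $n\lambda\ge\kappa^2$. The factors in parentheses lie in $[0,1]$, so $\|h\|_K\le\kappa^{2r-1}R$. By \eqref{scalar} with $p=r$, $a\le\lambda\theta^{r-1}R\le R\lambda^r$. Since $\tau\lambda\le\theta$, inequality \eqref{scalar} with $p=2r-1$ gives
\[
q^2=\lambda\sum_k\frac{\tau\lambda\sigma_k+(\theta-\lambda)^2}{(\sigma_k+\theta)^2}\,\sigma_k^{2r-1}g_k^2
\le\lambda\theta\sum_k\frac{\sigma_k^{2r-1}}{\sigma_k+\theta}\,g_k^2\le\lambda\theta^{2r-1}R^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Insert Lemma~\ref{approx} into \eqref{general}, and use $\omega F\le\frac12\kappa^{2r-1}R\lambda^{2r-\frac12}\le\frac12\kappa^{2r-1}R\lambda^r$ and $1\le b\le b^{r+\frac12}$.
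\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Here $1/n=\lambda^{2r+\beta}$. Thus $\tau\le\kappa^2$ and $\tau\N\le\kappa^2\mathcal C_0$, so $b=\bigO(1)$. Moreover $S\le M\sqrt{\mathcal C_0}\,\lambda^r$ and $\varepsilon\le LB_{\widetilde K}^{\alpha/2}\lambda^{r+\frac12}$, so $t=\bigO(\lambda^{r-\frac12})$. Every term in Theorem~\ref{thm1} is therefore $\bigO(\lambda^r)$.
\end{proof}

\subsection{Error bounds and rates for $r\in(0,1/2)$}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Take $h=f_\lambda=\sum_k\frac{\sigma_k^{r+1}}{\sigma_k+\lambda}g_ke_k$. By \eqref{scalar} with $p=r$ and $p=r+\frac12$, both $a$ and $F$ are at most $R\lambda^r$. Also $q=\sqrt\tau\,a$. Since $\frac32(\sqrt\tau+\frac12)\le1+\frac94\tau\le b$ and $1+\sqrt\tau\le2b$, we have
\[
a+\frac32b\,(q+\omega F)\le2b^2R\lambda^r,\qquad q+F\le2bR\lambda^r .
\]
Insert these bounds into \eqref{general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
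Here $1/n=\lambda^{1+\beta}$. Again $\tau\le\kappa^2$ and $\tau\N\le\kappa^2\mathcal C_0$, so $b=\bigO(1)$. Moreover $S=\bigO(\sqrt\lambda)$, $\varepsilon=\bigO(\lambda)$ and $t=\bigO(1)$. As $\sqrt\lambda\le\lambda^r$, every term in Theorem~\ref{thm3} is $\bigO(\lambda^r)$.
\end{proof}

\subsection{Comparison of the constants}\label{constants}

This subsection is not used in any proof. Let $U_1$ and $U_3$ be the right-hand sides of Theorems 1 and 3 in the arXiv version of \cite{yuho}. They are expressed through
\[
\mathcal B=\frac{2\kappa}{\sqrt n}\Big(\frac\kappa{\sqrt{n\lambda}}+\sqrt{\N}\Big),\qquad
\mathcal B'=\frac1{n\sqrt\lambda}+\sqrt{\frac{\N}n},\qquad
\widetilde d^{\,-\alpha/2}=\frac1n\sum_{i=1}^nd_i^{-\alpha/2}.
\]
In our notation $2\mathcal B/\sqrt\lambda+1=b$, and
\[
\frac M\kappa\mathcal B\ge2S,\qquad M\mathcal B'\ge S,\qquad
(\kappa^2+\kappa)\frac{\mathcal B'}{\sqrt\lambda}\ge\frac{b-1}4,\qquad
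L\Big(\frac{2B_{\widetilde K}}{\widetilde d}\Big)^{\alpha/2}\ge\varepsilon .
\]
Substituting these relations, dropping nonnegative terms and rounding numerical factors down, we find
\begin{align*}
U_1&\ge\frac72b^{2r}R\lambda^r+4b^2S+b^2(2+t)\Big[\frac{M\varepsilon}{\sqrt\lambda}+\frac t{\kappa L}\Big(2bS+b^{2r-1}R\lambda^r+\kappa^{r-\frac12}R\sqrt\lambda\Big)\Big],\\
U_3&\ge\big(2+14b^2(b-1)\big)R\lambda^r+4b^2S+b^2(2+t)\Big[\frac{M\varepsilon}{\sqrt\lambda}+2t(R\lambda^r+S)\Big].
\end{align*}
Since $b\ge1$, we have $2b^2\le2+4b^2(b-1)$. A comparison of corresponding terms now shows that the bound of Theorem~\ref{thm3} is at most $U_3$, and that the bound of Theorem~\ref{thm1} is at most $\max\{1,\kappa\}\max\{1,\kappa L\}\,U_1$.

The factor $\kappa L$ is present in the proof of Theorem 1 in \cite{yuho} and is lost when the terms are collected. The next remark shows that the last term of $U_1$ also needs a factor growing with $\kappa$. Neither correction affects the rates.

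\begin{rmk}
Let $\widetilde X$ have two points and let $\widetilde K$ be the identity matrix, so that the embeddings are the vectors $(p,1-p)$. For $\kappa\ge1$, let $K$ have feature map $(\kappa p,1-p)$, which identifies $\HK$ with $\mathbb R^2$. Let the input be one of the two Dirac masses, each with probability $1/2$, and let the labels be noiseless with $f_\rho=(\kappa,0)$. Then the second stage is exact, $T=\mathrm{diag}(\kappa^2/2,1/2)$, and \eqref{regularity} holds with $r=1$ and $R=\sqrt2$. Let $V_D$ be the orthogonal projection onto the span of $(1,1)$, and take $c_V=1$, $\lambda_1=1/2$ and $\lambda_2=1/8$. As $n\to\infty$, the estimator converges almost surely to the solution $(c_1,c_2)$ of
\[
\Big(\frac{\kappa^2}2+\frac9{16}\Big)c_1+\frac{c_2}{16}=\frac{\kappa^3}2,\qquad c_1+17c_2=0 .
\]
By Fatou's lemma the lower limit of the expected error is at least $|c_2|/\sqrt2$, which is asymptotic to $\kappa/(17\sqrt2)$ as $\kappa\to\infty$. But for each fixed $\kappa$, as $n,\widetilde d\to\infty$, we have $U_1\to\frac54\sqrt2\,(4+\log^22)<8$. So $U_1$ is not an upper bound for large $\kappa$. The reason is that $V_D^TV_Df_\rho$ need not satisfy \eqref{regularity} with a constant comparable to $c_VR$.
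\end{rmk}

\section{Learning rates for the distributed algorithm}\label{distributed}

No further decomposition is needed. Averaging reduces the noise terms of Proposition~\ref{main}, and each remainder is already small enough.

\begin{proof}[Proof of Theorem~\ref{thm5}]
In this proof $\tau$, $b$, $s$ and $q$ refer to the local sample size $n/m$. Apply Proposition~\ref{main} to every block, with the same function $h$ from Lemma~\ref{approx}. This gives
\[
\fbar-f_\rho=(h-f_\rho)+\frac1m\sum_{j=1}^mv_j+\frac1m\sum_{j=1}^mw_j .
\]
The hypotheses say that $1/n=\lambda^{2r+\beta}$ and $m\lambda^{2r}\le\lambda$. Hence $\tau\le\kappa^2\lambda^\beta$, $\tau\N\le\kappa^2\mathcal C_0$, $b=\bigO(1)$ and $s^2=\bigO(m\lambda^{2r})$. The $v_j$ are independent and centered, so
\[
E\Big\|\frac1m\sum_{j=1}^mv_j\Big\|_\rho^2\le\frac{s^2}m=\bigO(\lambda^{2r}).
\]
On every block $\varepsilon=\bigO(\lambda^{r+\frac12})$ and $\gamma\le t+\frac12\lambda^{2r-1}=\bigO(\lambda^{r-\frac12})$. Also $q=\bigO(\lambda^r)$ and $F+s=\bigO(\sqrt\lambda)$. So \eqref{vw} gives $E\|w_j\|_\rho=\bigO(\lambda^r)$, uniformly in $j$. Finally $\|h-f_\rho\|_\rho\le R\lambda^r$, and the triangle inequality completes the proof.
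\end{proof}

\section{Conclusion}

The error bounds and learning rates of multi-penalty distribution regression follow from second moments alone. Identity \eqref{identity}, applied once to the label noise and once to the remainder, covers both regularity ranges and the distributed algorithm. It requires no relation among the local operators $V_{D_j}$ beyond a common norm bound. Taking $\hat\phi_i=\phi_i$, $\varepsilon=0$ and $\lambda_2=0$ gives an equally short proof of the classical rates in expectation for kernel ridge regression with $1/2\le r\le1$.

\end{document}
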